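# On the Inconsistency of Minimum Linking Distance Maps of Deep, Noisy Clone Libraries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clones can be ordered by minimizing the total linking distance between successive fingerprints, which is a traveling salesman problem. The method is known to be consistent when a fixed library is scored without error against more and more probes. Here the library grows as well. Suppose that $n$ random clones are scored against $m$ probes with independent errors of nonvanishing variance, that the error-free fingerprint changes gradually along the chromosome, and that $\log n\ll m\le n^c$ for a small constant $c$. For signals in $[0,1]$ with bounded densities, we prove that the exact minimizer is asymptotically *independent* of the true order, although almost all of its links join clones with nearly the same error-free fingerprint. For binary scores and any fixed $0<\alpha<1$, the same holds after a random perturbation of size $n^{-\alpha}$, and without perturbation for the equilibrium law of simulated annealing at temperature $n^{-\alpha}$. Exact minimizers for unperturbed binary scores are not covered. In the Poisson hybridization model, error-free data give a consistent map however $n$ and $m$ grow, and the noisy data can be mapped accurately by ordering a small subsample first.

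---

A genetic or physical map is often computed as a shortest path. Each clone or marker is scored against a panel, and an order is sought in which successive rows of the data matrix differ as little as possible. This criterion was applied to clone libraries by Cuticchia et al. (1992) and Alizadeh et al. (1995). Related criteria are used for radiation hybrid maps (Agarwala et al. 2000) and linkage maps (Wu et al. 2008).

Xiong et al. (1996) asked why the criterion should be trusted. They proved that, for a fixed staircase of clones, its minimizer converges to the true order as probes are added. Their model contains no scoring errors, and they left errors and map reliability as open problems. Their own example, with 593 clones and 115 probes, raises a further question. What happens when clones greatly outnumber probes?

The closest results concern successful recovery. Dyer et al. (1995) studied how many probes are needed to order a random library or to find a tiling of it. Bagaria et al. (2020) found the threshold for exact recovery of a hidden tour from independent pairwise measurements. Giesen (2000) showed that shortest paths reconstruct suitably regular plane curves from dense error-free samples. Warren et al. (2025) obtained consistent orders from length-penalized curves when the error in each observation vanishes. For random traveling salesman problems much is known about the optimal *length* (Frieze 2004; Wästlund 2009). The large-scale *shape* of the optimal planar tour is the subject of conjectures by Jacobsen et al. (2004). We know of no earlier theorem describing the optimal order of a deep, noisy library.

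One might expect errors to scramble nearby clones while leaving the outline of the chromosome intact. The aim of this paper is to prove that, in a sufficiently deep library, the outline is lost altogether. The mechanism is illustrated under EXAMPLE. The assumptions are given under MODEL, where we also show that the data do determine the map. An informal statement and a sketch of the proof appear under INCONSISTENCY. The tools are set up under METHODS, and the main theorem (Theorem 3) is proved under RESULTS. Its limits are taken up in the DISCUSSION.

## EXAMPLE

The following picture is heuristic and is not used in the proofs. Suppose that each binary score is wrong with a small fixed probability. Two clones are brought closer by every error that they share, and the number of shared errors fluctuates on the scale $\sqrt m$. Physical separations much smaller than $m^{-1/2}$ clone lengths are hidden by this fluctuation.

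In a deep library a great many clones lie within that distance of a given clone. Its neighbors on the map are chosen from among them mainly for their shared errors, and are as likely to lie to the left as to the right. Reading along the map, one therefore makes a random walk on the chromosome. Each step is short, but there are $n$ steps, enough to cross the chromosome many times.

The difficulty is that the steps of an optimal order are not independent. All of them are fixed by a single minimization, under the constraint that they form one path.

## MODEL

**Model for fingerprinting with errors:** Left ends of clones are measured on the interval $[0,1]$. A clone at position $t$ has an error-free call number $x(t)\in\{0,1\}^m$, a measurable function of $t$. Let $h(t,t')$ be the number of probes at which $x(t)$ and $x(t')$ differ.

**Assumption 1 (random library):** The positions $t_1,\dots,t_n$ are independent and uniform on $[0,1]$.

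**Assumption 2 (gradual change):** The interval is divided into $K$ equal *bins*, and $h(t,t')\le\sqrt m$ whenever $t$ and $t'$ lie in the same bin or in adjacent bins.

Nothing else is required of $x$, so probes may be repetitive, correlated, or unevenly distributed. The standard case is the *Poisson model*. There a clone is an interval $[t,t+M]$, the sites of the probes are independent Poisson processes of intensity $\lambda$, and $x_j(t)=1$ if the clone contains a site of probe $j$. Both $M$ and $\lambda$ are fixed. With $K=m$, the number of sites passed by the two ends of a clone as it moves across two bins is Poisson with mean at most $4\lambda$. Assumption 2 then holds with probability tending to 1 as $m\to\infty$.

**Assumption 3 (errors):** Given the positions, the signals $Y_{aj}$ are independent, and $Y_{aj}$ has law $P_0$ or $P_1$ according to the value of $x_j(t_a)$. These laws are supported on $[0,1]$. For a fixed $\kappa>0$, their means differ by at least $\kappa$ and both variances are at least $\kappa$.

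This covers quantitative signals. It also covers binary scores with any fixed false positive and false negative rates in $(0,1/2)$. Everything except $\kappa$ may depend on $n$.

The distance between two clones and the total linking distance of an order $\pi$ are

$$D(a,b)=\sum_{j=1}^m (Y_{aj}-Y_{bj})^2,\qquad D(\pi)=\sum_{i=1}^{n-1}D(\pi(i),\pi(i+1)).\tag{1}$$

For binary scores this is the criterion of Xiong et al. (1996).

**Definition 1:** The *displacement* of $\pi$ is $\max_i|t_{\pi(i)}-i/n|$, computed for $\pi$ or its reversal, whichever gives the smaller value. A sequence of orders is *consistent* if its displacement tends to 0 in probability. It is *uninformative* if

$$\sup_{k\le n,\ 0\le y\le 1}\left|\frac1n\#\{i\le k:\ t_{\pi(i)}\le y\}-\frac kn\,y\right|\longrightarrow0\quad\text{in probability}.\tag{2}$$

Condition (2) says that the map rank and the true position of a random clone are asymptotically independent. A random shuffle of the library has this property.

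**Recoverability:** Neither a deep library nor the presence of errors prevents mapping.

**Theorem 1 (two consistent procedures):** *Consider the Poisson model under Assumption 1.*

*(a) Suppose there are no errors, so that $Y_a=x(t_a)$. Then every minimizer of (1) is consistent as $n,m\to\infty$ in any manner.*

*(b) Suppose Assumption 3 holds and $m/\log n\to\infty$. Order the first $k$ clones by minimizing (1). Group every other clone with the nearest of these in distance $D$, and list the groups in that order. For each $\varepsilon>0$ there is a fixed $k$ such that, for all large $n$, the displacement is at most $\varepsilon$ with probability at least $1-\varepsilon$.*

**Proof:** All $o(1)$ terms are in probability. Put $d(u)=2e^{-\lambda M}(1-e^{-\lambda\min(u,M)})$. Apply the law of large numbers on a finite grid, and bound the changes between grid points by counts of sites. This gives, uniformly in $t$ and $t'$,

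$$h(t,t')/m=d(|t-t'|)+o(1),\qquad \frac1m\sum_jx_j(t)=1-e^{-\lambda M}+o(1).\tag{3}$$

By the Glivenko–Cantelli theorem, an order that inverts no pair of clones more than $u$ apart has displacement at most $u+o(1)$.

(a) Each $x_j$ changes value on $[0,1]$ an expected $2\lambda e^{-\lambda M}=d'(0)$ times. The true order therefore has length at most $(d'(0)+o(1))m$. By the triangle inequality, so does every subsequence of a minimizer.

Fix a large $k$. Take the subsequence formed by $k+1$ clones within $o(1)$ of $0,1/k,\dots,1$, together with any two clones. Let $u_i$ be its physical step lengths, so that $\sum d(u_i)\le d'(0)+o(1)$. At least $k-2$ steps join grid clones, and each of these contributes at least $d(1/k)-o(1)$. Since $(k-3)d(1/k)=d'(0)-O(1/k)$, every $u_i$ is $O(1/k)$. Hence $d(u_i)\ge(1-O(1/k))d'(0)u_i$, and $\sum u_i\le1+O(1/k)$.

Orient the minimizer so that the grid clone near 0 precedes the one near 1. A path of length $1+O(1/k)$ through these two inverts no pair by more than $O(1/k)$. The two added clones were arbitrary, and so is $k$.

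(b) By (3) and Hoeffding's inequality, uniformly over distinct clones,

$$D(a,b)/m=A_n+A_n'\,d(|t_a-t_b|)+o(1),$$

where $A_n$ and $A_n'\ge\kappa^2$ do not depend on the pair. Choose $k$ so that, with probability at least $1-\varepsilon/2$, the first $k$ positions leave no gap in $[0,1]$ longer than $u=\min(M,\varepsilon)/4$. For the distance $d$, each true link among these clones is then the strictly shortest link across its gap. Their true order is thus the unique minimum spanning tree, and hence the unique shortest path. It is selected with probability tending to 1. Every other clone is grouped with a clone within $u+o(1)$ of it, so no pair is inverted by more than $2u+o(1)$. ∎

## INCONSISTENCY

Theorem 3 below states that minimizing (1) over the *whole* noisy library gives an uninformative order. It requires Assumptions 1–3, $m/\log n\to\infty$, and $m,K\le n^c$. It applies to the exact minimizer when the signals have densities bounded by $n^\alpha$, where $0<\alpha<1$. It applies to annealing in equilibrium at temperature $n^{-\alpha}$ without any density condition.

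The proof has four stages. First, the single path is replaced by a cover of the library with long cycles, so that two links can almost always be cut and rejoined. Second, we find in the data many *bridges*. A bridge is a clone whose errors happen to resemble those of two physically close clones, its *anchors*. Good covers place almost every bridge between its anchors.

Third, exchanging the anchors of two bridges hardly changes the law of the rest of the cover. The pieces between bridges are therefore joined essentially at random, which yields the random walk of the example. Fourth, this conclusion survives when covers that fail to mix are given a small reward. Such covers must then have exponentially small weight, and that bound is strong enough to be transferred to the optimal path.

The implication for mapping is that local checks do not certify a map. In the Poisson model almost all neighbors on these maps overlap over nearly their whole length, so an experiment verifying a random sample of links would find nothing wrong. Yet the first tenth of the map is spread evenly over the chromosome. By Theorem 1(b), it is better to withhold almost all of the clones from the minimization.

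## METHODS

**Standard inequalities:** We use four facts (Boucheron et al. 2013; Cover and Thomas 2006). Logarithms are natural, and $Q(\psi)$ is the mean of $\psi$ under $Q$.

1. *Bounded differences.* Let $Z$ be a function of $N$ independent variables, each of which can change it by at most $b$. Each tail of $Z-EZ$ beyond $u$ has probability at most $\exp(-2u^2/(Nb^2))$. For sums this is Hoeffding's inequality.
2. *Bernstein's inequality.* A sum of independent centered terms, bounded by $b$ and of total variance $v$, exceeds $u$ with probability at most $\exp(-u^2/(2v+2bu/3))$.
3. *The variational inequality.* For probability measures $Q$ and $G$, $Q(\psi)\le \mathrm{KL}(Q\|G)+\log G(e^\psi)$.
4. *Fano's inequality.* If a variable takes at most $N$ values, and one value has probability at least $1-q$ with $q\le1$, then its entropy is at most $q(1+\log(N/q))$.

**Constants:** From now on Assumptions 1–3 hold, $0<\alpha<1$ is fixed, and

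$$m/\log n\to\infty,\qquad m\le n^c,\qquad K\le n^c.\tag{4}$$

The positive constants $C,C_1,C_2,c_0,c_1$ depend only on $\kappa$, and $C,c_1$ may change from one argument to the next. Lemma 1 determines $C_1$ and $C_2$, and we put $C_3=C_2+1$. The constant $c_0$ is taken small enough for Lemmas 2 and 3. Fix $0<\delta<\min(\alpha,1-\alpha)/50$, then $\eta>0$ sufficiently small compared with $c_0\delta^2$, and finally $c=\eta^4$. Set

$$w=\sqrt{m\log n},\quad \varphi=n^{-c_0\delta^2},\quad \rho=\tfrac12n^{-8\delta},\quad \gamma=n^{-9\delta},\quad L=n^{1-10\delta},$$

$$\ell_0=n^{8\delta+C_3\eta},\qquad J=n^{3C_3\eta},\qquad \ell=J\ell_0n^{\eta},$$

rounding to integers where needed. Note that $\log n\ll w\ll m$ and $\sqrt m\ll w$. An event is *overwhelming* if it fails with probability $O(n^{-10})$. We always take $n$ large.

**Errors and tilts:** Write $Y_a=p_a+\xi_a$, where $p_a$ is the mean given the position. Let $\sigma_{aj}^2$ be the corresponding variance of $Y_{aj}$, and put

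$$V_a=\sum_j\sigma_{aj}^4,\qquad z_a=\sqrt{2V_a\log n},\qquad \theta_a=z_a/V_a.$$

Then $\kappa w\le z_a\le w/\sqrt8$, $\theta_a$ has order $w/m$, and $\theta_az_a=\theta_a^2V_a=2\log n$.

Two bins are *close* if $h\le C_1\eta w$ between all their points. Two clones are close if their bins are. Equal or adjacent bins are close. For close clones the values of $V$, $z$ and $\theta$ agree up to a factor $1+o(1)$, and we then omit subscripts.

For distinct clones $a,v,b$ and $1\le s\le2$, define

$$\Lambda_s(a,v,b)=\prod_j\big[1+s\theta_v\,\xi_{vj}(\xi_{aj}+\xi_{bj})\big].$$

As a function of $Y_v$, this is a probability density with respect to the usual law of that row. A row drawn from it has *tilt $s$ toward $(a,b)$*. The triple $(a,v,b)$ is *ordinary* if its members are pairwise close and $\Lambda_1(a,v,b)\ge n^{2-C_2\eta}$.

**The relaxed problem:** A *cover* is a system of disjoint cycles passing through all $n$ clones, each cycle having at least $L$ clones. Let $\Omega$ be the set of covers, and let $D(F)$ be the sum of the distances over the links of $F$.

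Fix $y\in[0,1]$ and put $f(a)=\mathbf 1\{t_a\le y\}-y$. For any system $F$ of disjoint cycles, define

$$B(F)=\sum_{u\in F}\big|\text{average of $f$ over the $2\ell+1$ consecutive clones centered at $u$}\big|.$$

A short cycle is traversed repeatedly in forming the average. Thus $0\le B\le n$, and $B$ is small when most windows sample the chromosome evenly. Counting the affected windows gives two properties.

- **(B1)** Replacing $q$ links changes $B$ by at most $Cq\ell$.
- **(B2)** Changing $f$ at one clone changes $B$ by at most $C$. So does *suppressing* a clone, that is, deleting it and joining its neighbors.

Let $\beta=\beta_n$ satisfy $n^\alpha\le\beta\le n^{1-30\delta}$. Define probability measures on $\Omega$ by

$$G_0(F)\propto e^{-\beta D(F)},\qquad G(F)\propto e^{-\beta D(F)+\gamma B(F)}.$$

A cover is *nearly optimal* if $D(F)\le\min_\Omega D+n^{1-\delta}$. Since $|\Omega|\le n!$ and $\alpha>\delta$, the other covers have total $G$-probability at most $e^{-n}$.

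**Bridges:** We generate the library in a way that displays some of its chance correlations. The device is a splitting of a probability measure, as in Nummelin (1978). Let $\mu$ be the law of the position and row of one clone.

Color the clones red or blue by fair coins, and draw the red clones independently from $\mu$. With overwhelming probability the result is *balanced*, meaning that every bin has at least $n/(4K)$ red clones and at least $n/4$ clones are blue. If it is not balanced, draw the blue clones from $\mu$ and declare no bridges.

Otherwise let $\mathcal P$ be the set of ordered pairs $(a,b)$ of close red clones, allowing $a=b$. For $a\ne b$, let $\nu_{ab}$ choose a uniform position in the bin of $a$ and a row with tilt $1+\delta$ toward $(a,b)$. Put $\nu_{aa}=\mu$. Let $g$ be the density, with respect to $\mu$, of the average of $\nu_{ab}$ over $\mathcal P$.

Define $\nu^*_{ab}$ by drawing from $\nu_{ab}$ and, if $g>n^{8\delta}$ at the result, replacing it by a fresh draw from $\mu$. The average $\nu^*$ of these laws has density at most $n^{8\delta}+1\le1/\rho$. Hence

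$$\mu=\rho\nu^*+(1-\rho)\mu'$$

for some probability measure $\mu'$.

Generate the blue clones independently as follows. With probability $\rho$ the clone is a *bridge*: it chooses a uniform pair $(a,b)\in\mathcal P$ of *anchors* and is drawn from $\nu^*_{ab}$. Otherwise it is drawn from $\mu'$. The $n$ clones are then independent with law $\mu$, exactly as in the model, and they are independent of the colors.

Finally, draw $F$ from $G$, which depends only on the positions and rows. The cover $F$ *uses* a bridge if the two neighbors of that bridge are its anchors.

## RESULTS

We first determine the typical links of a good cover.

**Lemma 1 (most triples are ordinary):** *With overwhelming probability, in every nearly optimal cover all but at most $n^{1-\eta^3}$ clones $v$ form an ordinary triple $(a,v,b)$ with their neighbors $a,b$.*

**Proof:** Condition on the positions. Define the *excess* of a link by

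$$\operatorname{ex}(a,b)=D(a,b)-|\xi_a|^2-|\xi_b|^2+z_a+z_b.$$

The total excess of a cover differs from $D(F)$ by a constant, and $|\operatorname{ex}|\le Cm$. Write $h=h(t_a,t_b)$, so that $\kappa^2h\le|p_a-p_b|^2\le h$. With overwhelming probability, $|\langle p_a-p_b,\xi_a-\xi_b\rangle|\le C\sqrt{h\log n}$ for all pairs. Expanding $D(a,b)$ then gives

$$\tfrac12\kappa^2h-C\log n\ \le\ \operatorname{ex}(a,b)+2\langle\xi_a,\xi_b\rangle-z_a-z_b\ \le\ 2h+C\log n.\tag{5}$$

*(i) Every large set contains a cheap link.* Call a set $A$ of clones *regular* if

$$\Big|\sum_j\sigma_{aj}^2\xi_{aj}\xi_{a'j}-V_a\mathbf 1\{a=a'\}\Big|\le Cw\qquad\text{for all }a,a'\in A.$$

By Hoeffding's inequality, the whole library is regular with overwhelming probability.

Fix the rows of a regular set $A$ in one bin, with $|A|\ge n^{1-\eta/4}$. Let $\xi$ be a fresh centered row at a position in that bin. Its variances differ from those of any $a\in A$ in at most $\sqrt m$ coordinates. Put $Z=\max_{a\in A}\langle\xi,\xi_a\rangle$ and $s=1-\eta/4$. Let $Q_a$ be the law of $\xi$ weighted by the density $g_a=\prod_j(1+s\theta\xi_j\xi_{aj})$. Regularity gives the following under $Q_a$:

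- $\langle\xi,\xi_a\rangle$ has mean $(s+o(1))z$ and variance at most $m$;
- $\log g_a$ has mean $(s^2+o(1))\log n$ and variance $O(\log n)$;
- for $a'\ne a$, the mean of $g_{a'}$ is at most $\exp(C\theta^2w)=n^{o(1)}$.

The second statement uses $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$.

Now $s^2<1-\eta/4$. Under the uniform mixture of the $Q_a$, Chebyshev's and Markov's inequalities therefore show that, with probability at least $1/2$, both $Z\ge(1-\eta/3)z$ and $|A|^{-1}\sum_a g_a\le n^{o(1)}$. The latter quantity is the density of the mixture. So under the original law, $P(Z\ge(1-\eta/3)z)\ge n^{-o(1)}$.

Each coordinate changes $Z$ by at most 1. Bounded differences gives first $EZ\ge(1-\eta/3)z-o(w)$, and then

$$P\big(Z<(1-\eta/2)z\big)\le n^{-c_1\eta^2}.$$

Take $k=\lceil n^{1-c_1\eta^2/4}\rceil$, and let $A,A'$ be disjoint $k$-sets in one bin. The probability that $A$ is regular and that $\langle\xi_a,\xi_b\rangle<(1-\eta/2)z_b$ for all $a\in A$, $b\in A'$ is at most $n^{-c_1\eta^2k}$. There are at most $(3n/k)^{2k}\le(9n^{c_1\eta^2/2})^k$ pairs of sets. By (5), with overwhelming probability any $2kK$ clones include a pair of excess at most $\eta w/2$.

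*(ii) Few links are expensive.* Suppose a nearly optimal cover has $N$ links of excess above $\eta w$. Delete them, and delete one link from each remaining cycle. While at least $2kK$ paths remain, select one end of each and join two of the paths by (i). Then join the remaining paths arbitrarily into one cycle. Comparing the two covers gives

$$N\eta w/2\le Cm(kK+n/L)+n^{1-\delta}.$$

Hence $N\le n^{1-2\eta^3}$.

*(iii) Few links are unusually correlated.* Put $\bar z=(z_a+z_b)/2$. The variance of $\langle\xi_a,\xi_b\rangle$ is at most $\sqrt{V_aV_b}\le\bar z^2/(2\log n)$. By Bernstein's inequality, this inner product exceeds $(1+\eta)\bar z$ with probability at most $n^{-1-2\eta}$. Disjoint pairs are independent. The probability that $k'=\lceil n^{1-\eta}\rceil$ disjoint such pairs exist is thus at most $(n^{1-2\eta})^{k'}/k'!\le(3n^{-\eta})^{k'}$. With overwhelming probability, no cover has more than $3k'$ such links.

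*(iv) Conclusion.* By (5), every other link has $h\le C\eta w$ and $\langle\xi_a,\xi_b\rangle\ge\bar z-\eta w$. If both links at $v$ are of this kind, then $a,v,b$ are pairwise close, for a suitable $C_1$. With $u_j=\theta_v\xi_{vj}(\xi_{aj}+\xi_{bj})$,

$$\log\Lambda_1(a,v,b)=\theta_v\langle\xi_v,\xi_a+\xi_b\rangle+\sum_j[\log(1+u_j)-u_j].$$

The first term is at least $(4-C\eta)\log n$. For each fixed close triple, the last sum has mean $-(2+o(1))\log n$ and independent terms of size $O(\theta^2)$. With overwhelming probability it is within $C\theta^2w=o(\log n)$ of its mean for all close triples. This determines $C_2$. There are at most $2(N+3k')\le n^{1-\eta^3}$ exceptional clones. ∎

Conditional on $v$ being a bridge, and on the other positions, the other rows still have their usual independent laws. The choice of anchors of $v$ does not depend on these rows. This is used in the next two proofs.

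**Lemma 2 (replacement is rare):** *Given that $v$ is a bridge, the probability that its anchors coincide or that its first draw was replaced is at most $\varphi$.*

**Proof:** The anchors coincide with probability at most $4K/n$. Otherwise fix the anchors $a,b$, the red positions, and the position of the first draw. Since $|\mathcal P|\ge n^2/(16K)$, at the first draw we have

$$g\le1+16K^2n^{-2}\sum_{a'\ne b'\text{ red}}\Lambda_{1+\delta}(a',v,b').$$

Averaged over the rows other than those of $a,v,b$, the sum is at most $n^2+2n(\Lambda^a+\Lambda^b)+2\Lambda$. Here $\Lambda=\Lambda_{1+\delta}(a,v,b)$, $\Lambda^a=\prod_j[1+(1+\delta)\theta_v\xi_{vj}\xi_{aj}]$, and $\Lambda^b$ is defined similarly.

Under the tilted law, $\log\Lambda$ has mean $(2(1+\delta)^2+o(1))\log n$, while $\log\Lambda^a$ and $\log\Lambda^b$ have mean $((1+\delta)^2+o(1))\log n$. Each is a sum of $m$ independent terms of size $O(\theta)$. By Hoeffding's inequality, $\Lambda\le n^{2+5\delta}$ and $\Lambda^a,\Lambda^b\le n^{1+3\delta}$, except with probability $3n^{-c_1\delta^2}$. Markov's inequality then bounds the sum by $n^{2+6\delta}$, except with probability $Cn^{-\delta}$. In that case $g\le n^{8\delta}$. ∎

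The next lemma is the central one. We cannot compute the cost of forcing a bridge into a cover. Instead, we let the bridge trade places with an ordinary triple that is already there.

**Lemma 3 (bridges are used):** *Given that $v$ is a bridge, $F$ fails to use it with probability at most $C\varphi$.*

**Proof:** Let $a,b$ be the anchors. The conditioning event has probability at least $\rho/4$. By Lemma 1, except with conditional probability $O(n^{-9})$, the cover contains at least $n/(8K)$ consecutive ordinary triples $(a',v',b')$ that are disjoint from $\{a,v,b\}$ and have $v'$ in the bin of $a$. By Lemma 2, at a cost $\varphi$ we may assume that $a\ne b$ and that $v$ is drawn from $\nu_{ab}$. The probability in question is thus at most

$$2\varphi+\frac{8K}{n}\,E\sum_{(a',v',b')}\mathbf 1\{\text{ordinary}\}\;G\big(v\text{ is unused},\ a'v'\in F,\ v'b'\in F\big),\tag{6}$$

where the sum is over pairwise close triples, disjoint from $\{a,v,b\}$, with $v'$ in the bin of $a$.

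Fix the positions, the anchors, and one term of the sum. Its indicator is at most $n^{-2+C_2\eta}\Lambda_1(a',v',b')$, and multiplying by this density gives $v'$ tilt 1 toward $(a',b')$. We will show that the $G$-probability in (6) has mean at most $Cn^{-c_1\delta^2}$ when $v$ has tilt $1+\delta$ and $v'$ has tilt 1. There are at most $n^3$ terms, so (6) is then at most $2\varphi+CKn^{C_2\eta-c_1\delta^2}\le C\varphi$.

Let $S$ be one of the three proper subsets of $\{av,vb\}$, and let $S'$ be the corresponding subset of $\{a'v',v'b'\}$. Let $\Omega_S$ consist of the covers that contain, of these four links, exactly $S\cup\{a'v',v'b'\}$. Let $\Omega_S'$ consist of those that contain exactly $\{av,vb\}\cup S'$. The event in (6) is the union of the three sets $\Omega_S$. Put

$$\Theta=\frac1\beta\log\frac{G(\Omega'_S)}{G(\Omega_S)},\qquad\text{so that}\quad G(\Omega_S)\le e^{-\beta\Theta}.$$

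First let all rows be untilted, and condition on the rows outside the two triples. Changing one entry changes $\Theta$ by at most 4. Exchanging the labels of the two triples maps $\Omega_S$ onto $\Omega_S'$. By (B2), exchanging their rows therefore turns $\Theta$ into $-\Theta+O(\gamma/\beta)$.

The six call numbers differ pairwise in at most $C\eta w$ places. The exchanged rows can thus be coupled with the original rows so that at most $C\eta w$ entries differ. It follows that $|E\Theta|\le C\eta w$. By bounded differences in the $6m$ entries,

$$P(\Theta<-\delta z)\le n^{-c_1\delta^2}.\tag{7}$$

Now introduce the tilts. Independently for each probe, and given the other rows, couple the tilted entries of $v$ and $v'$ with the untilted ones so that they differ with probability $O(\theta)$. Given only the positions, the change in any distance $D(u,u')$ is a sum of $m$ independent bounded terms of total variance $O(m\theta)=O(w)$. By Bernstein's inequality, with overwhelming probability all these changes are within $C\sqrt{w\log n}=o(w)$ of their means.

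Tilting leaves the marginal law of each single row unchanged. The mean change in $D(u,u')$ is therefore $-2\sum_j\operatorname{Cov}(Y_{uj},Y_{u'j})$. This equals $-2(1+\delta)z+o(w)$ for $av$ and $vb$, and $-2z+o(w)$ for $a'v'$ and $v'b'$. It is zero for all other pairs.

A cover has at most four links at $v$ or $v'$. Up to a uniform $o(w)$, its length decreases by $2z[2(1+\delta)+|S|]$ on $\Omega'_S$ and by $2z[|S|(1+\delta)+2]$ on $\Omega_S$. Thus $\Theta$ increases by

$$2\delta(2-|S|)z+o(w)\ \ge\ 2\delta z-o(w).$$

By (7), the tilted value of $\Theta$ is at least $\delta z/2$, except with probability $2n^{-c_1\delta^2}$. This gives the required bound on the mean of $G(\Omega_S)$. ∎

Deleting the bridges from $F$ leaves paths and possibly cycles. A path is *short* if it has at most $3\ell_0$ clones. Let $U$ be the number of clones that are neither bridges nor on short paths.

**Lemma 4 (bridges occur throughout the cover):** $EU=o(n)$.

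**Proof:** Call $v$ *isolated* if no bridge other than $v$ lies within $\ell_0$ steps of it along $F$. Since $L>\ell_0$, at most $n/\ell_0$ bridges are isolated.

Fix a blue clone $v$ in a balanced library. Condition on everything about the other clones, including which of them are bridges. Consider the $G$-probability that $v$ is isolated, given that its neighbors are $a$ and $b$. This does not depend on the row of $v$. By (B2), it depends on $t_v$ only up to a factor $e^{C\gamma}\le2$. Let $r(a,b)$ be its value at $t_v=0$, put $r(a,a)=0$, and let $\bar r_v$ be the average of $r$ over $\mathcal P$.

The clone $v$ has law $\mu$, under which $\Lambda_1(a,v,b)$ has mean 1. So $(a,v,b)$ is ordinary with probability at most $n^{-2+C_2\eta}$, and

$$P(v\text{ is isolated and forms an ordinary triple with two red neighbors})\le2n^{C_2\eta}\bar r_v.\tag{8}$$

On the other hand, the anchors of a bridge are uniform on $\mathcal P$. Therefore

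$$\bar r_v\le2P(v\text{ is isolated}\mid v\text{ is a bridge})+2P(v\text{ is unused}\mid v\text{ is a bridge}).$$

Sum over blue $v$, take expectations, and apply Lemma 3. The expected number of blue clones as in (8) is at most

$$Cn^{C_2\eta}\Big(\frac{n}{\rho\ell_0}+\varphi n\Big)\le Cn^{1-\eta}.$$

The colors are independent of $F$. With overwhelming probability, every $C\log n$ consecutive clones of $F$ include the pattern red, blue, red. A path or cycle with $N>3\ell_0$ clones and no bridge has at least $N/3$ consecutive isolated clones. It therefore has at least $N/(C\log n)$ isolated blue clones with red neighbors. Each of these is counted in (8) or is an exception in Lemma 1. Hence $EU\le C(n^{1-\eta}+n^{1-\eta^3})\log n$. ∎

**Rewiring:** We now view the anchors as a random pairing, in the manner of the configuration model (Bollobás 1980). Let $R$ be the number of bridges. A given ordered pair of close bins holds at least a fraction $1/(16K^2)$ of $\mathcal P$. By Bernstein's inequality, with overwhelming probability,

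$$\rho n/8\le R\le2\rho n,\quad\text{and each ordered pair of equal or adjacent bins anchors at least }R/(32K^2)\text{ bridges}.\tag{9}$$

Since $B\le n$, we may work on this event.

Each bridge has two *slots*, one for each anchor, and a slot belongs to the bin of its anchor. Let $\mathcal H$ record the colors, the set of bridges, the positions and rows of all other clones, the bins of the slots, and the multiset of anchors. Regard this multiset as $2R$ labeled *stubs*, each sitting at a red clone.

A *wiring* is a bijection between the slots and the stubs in every bin. Given $\mathcal H$, the actual wiring $\omega$ is uniform, provided that stubs at the same clone are assigned to that clone's slots at random. Given $\mathcal H$ and $\omega$, the bridges are independent, with laws $\nu^*_{ab}$.

Let $\Gamma$ be $F$ with its bridges deleted. Count each link between two bridges as an empty path, so that $\Gamma$ has exactly $R$ paths. By a rule depending only on $\mathcal H$ and $\Gamma$, identify the $2R$ path ends with the $2R$ stubs, matching as many stubs as possible with an end at the same clone.

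For any wiring $\omega'$, form the system of cycles $\Gamma[\omega']$ by joining, for each bridge, the two ends assigned to its slots. Suppose $q$ bridges are unused. Then at most $2q$ stubs are mismatched, and $\Gamma[\omega]$ differs in at most $3q$ links from $F$ with its bridges suppressed. Lemma 3 gives $Eq\le C\rho n\varphi$, and $\ell\rho\le n^{C\eta}$. By (B1) and (B2),

$$E\,\big|B(F)-B(\Gamma[\omega])\big|\le C\rho n+C\ell\rho n\varphi=o(n).\tag{10}$$

From now on $\omega'$ is a uniform wiring, independent of everything else given $\mathcal H$.

**Lemma 5 (the wiring can be redrawn):** $EB(\Gamma[\omega])-EB(\Gamma[\omega'])=o(n)$.

**Proof:** Condition on $\mathcal H$, and let $Q_\omega$ be the law of $\Gamma$ given $\omega$. For slots $i,j$ in one bin, let $\omega^{ij}$ be the wiring with their stubs exchanged, and let $v,v'$ be their bridges. Call a cover *obstructed* if it fails to use $v$ or $v'$, or if these two lie fewer than $L$ steps apart on one cycle. This includes the case $v=v'$. Let $p_{ij}(\omega)$ be the conditional probability of obstruction. We claim that

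$$\|Q_\omega-Q_{\omega^{ij}}\|_{TV}\le p_{ij}(\omega)+p_{ij}(\omega^{ij})+C\gamma\ell.\tag{11}$$

Couple the two libraries so that only $v$ and $v'$ differ. Deleting these two clones from an unobstructed cover leaves two paths, each with at least $L-1$ clones, together with the untouched cycles. Reattaching $v$ and $v'$ according to $\omega^{ij}$ gives an unobstructed cover for that wiring. This is a bijection, and it preserves $\Gamma$. It changes $D$ by an amount that does not depend on the cover, and it changes $B$ by $O(\ell)$. Conditioned on no obstruction, the two measures $G$ therefore agree under the bijection up to a factor $e^{O(\gamma\ell)}$. Since $\gamma\ell\to0$, (11) follows.

By (9), every bin has at least $R/(16K^2)$ slots. At most $4L$ slots belong to bridges fewer than $L$ steps from a given bridge. Also, $\omega^{ij}$ has the same law as $\omega$. Averaging (11) over the other slots $j$ in the bin of $i$, and summing over $i$, gives

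$$\sum_i\operatorname*{avg}_j\,E\|Q_\omega-Q_{\omega^{ij}}\|_{TV}\le C\big(E[q\mid\mathcal H]+LK^2+R\gamma\ell\big).\tag{12}$$

Reveal the stubs in the slots one at a time, in an independent random order. Holding $\Gamma$ fixed as a parameter, expand

$$B(\Gamma[\omega])-E_{\omega'}B(\Gamma[\omega'])=\sum_i\Delta_i(\Gamma,\omega)$$

into martingale differences for the uniform wiring. An exchange of two stubs alters at most two links, so $|\Delta_i|\le C\ell$ by (B1).

Choose $j$ uniformly among $i$ and the later slots of its bin. For every $\Gamma$ and $\omega$, the average over $j$ of $\Delta_i(\Gamma,\omega^{ij})$ is zero. Consequently, when $\Gamma$ has its actual law $Q_\omega$,

$$E\Delta_i(\Gamma,\omega)=E\int\Delta_i(\Gamma,\omega^{ij})\,dQ_{\omega^{ij}}(\Gamma)=E\int\Delta_i(\Gamma,\omega^{ij})\,d(Q_{\omega^{ij}}-Q_\omega)(\Gamma).$$

The case $j=i$ contributes nothing. Because the order is random, $j$ is otherwise uniform among the other slots of the bin. By (12), the difference in the lemma is at most, in absolute value,

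$$C\ell\,(\rho n\varphi+LK^2+\rho n\gamma\ell)\le n^{1+C\eta}\big(\varphi+n^{-2\delta}+n^{-\delta}\big)=o(n).\qquad∎$$

**Lemma 6 (a random wiring mixes):** $EB(\Gamma[\omega'])=o(n)$.

**Proof:** Fix $\mathcal H$ and $\Gamma$. The *weight* of a short path is the sum of $f$ over it, and other paths have weight zero. Starting at an end $\epsilon$, walk through its path and continue until $J$ paths have been traversed. Let $W_\epsilon$ be their total weight. Then

$$B(\Gamma[\omega'])\le U+\frac1{2J}\sum_\epsilon|W_\epsilon|+\frac{CnJ\ell_0}{\ell}.\tag{13}$$

To see this, set $f$ to zero off the short paths, which costs at most $U$, and unroll each cycle periodically. Each path lies in $J$ runs of $J$ consecutive paths, and each run corresponds to two starting ends. A window sum is $1/J$ times the sum of the contributions of all runs. At most $2J$ runs are cut by the two ends of the window, and each contributes at most $3J\ell_0$. Each nonempty run is contained in at most $2\ell+1$ windows. This proves (13).

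Take $\epsilon$ uniform and reveal $\omega'$ along the walk. Slots and stubs are then sampled without replacement. Except with probability $CJ^2K^2/R$, the walk can be coupled with the following Markov chain. Cross the current path, choose a uniform slot in the bin of the stub reached, pass to the other slot of that bridge, and choose a uniform stub in that slot's bin.

Crossing a path permutes the stubs. The rest of the step is a symmetric stochastic matrix $T$. The uniform law is therefore stationary. Let $\pi_i$ be the fraction of slots in bin $i$, and let $T_{ij}$ be the probability that $T$ moves from bin $i$ to bin $j$. By (9), both $\pi_iT_{ii}$ and $T_{i,i+1}$ are at least $1/(CK^2)$.

For a function $\psi$ of the stubs with mean zero and bin means $\psi_i$, the $L^2$ norm under the uniform law satisfies

$$\|T\psi\|^2\le\sum_i\pi_i\psi_i^2-\sum_{i<K}\pi_iT_{ii}T_{i,i+1}(\psi_i-\psi_{i+1})^2\le\Big(1-\frac1{CK^5}\Big)\|\psi\|^2.$$

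The last step uses $\sum_i(\psi_i-\psi_{i+1})^2\ge K^{-1}(\max_i\psi_i-\min_i\psi_i)^2\ge K^{-1}\sum_i\pi_i\psi_i^2$.

Correlations along the chain thus decay geometrically, and its total weight has variance at most $CJK^5\ell_0^2$. Its mean is $J/R$ times the total weight of all paths. That total is at most $|\sum_af(a)|+U+R$ in absolute value. Hence

$$E_{\omega'}\frac1{2J}\sum_\epsilon|W_\epsilon|\le\Big|\sum_af(a)\Big|+U+R+CR\ell_0\sqrt{K^5/J}+C\ell_0J^2K^2.$$

We have $E|\sum_af(a)|\le\sqrt n$, $R\ell_0\le Cn^{1+C_3\eta}$ and $J=n^{3C_3\eta}$. By Lemma 4, every term here and in (13) has mean $o(n)$. ∎

These lemmas control the relaxed problem at an exponential scale.

**Theorem 2 (covers that fail to mix have exponentially small weight):** *Under Assumptions 1–3 and (4), for each fixed $y$ and each sequence $n^\alpha\le\beta\le n^{1-30\delta}$,*

$$E\log G_0\big(e^{\gamma B}\big)=o(\gamma n).$$

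**Proof:** The function $u\mapsto\log G_0(e^{uB})$ is convex, vanishes at 0, and has derivative $G(B)$ at $u=\gamma$. Its value at $\gamma$ is therefore at most $\gamma G(B)$. By (10) and Lemmas 5 and 6, $E\,G(B)=EB(F)=o(n)$. ∎

We can now return from covers to orders.

**Theorem 3 (inconsistency of minimum linking distance):** *Fix $\kappa>0$ and $0<\alpha<1$. There is a constant $c=c(\kappa,\alpha)>0$ with the following property. Suppose that Assumptions 1–3 hold, that $m/\log n\to\infty$, and that $m,K\le n^c$. Let $\hat\pi$ be obtained in either of two ways.*

*(a) The laws $P_0,P_1$ have densities bounded by $n^\alpha$, and $\hat\pi$ minimizes the total linking distance (1).*

*(b) No density is required, and $\hat\pi$ is drawn from all $n!$ orders with probability proportional to $\exp(-n^\alpha D(\pi))$.*

*Then $\hat\pi$ is uninformative. Nevertheless, with probability tending to 1, all but $o(n)$ of its links join clones whose error-free call numbers differ at only $O(\sqrt{m\log n})=o(m)$ probes.*

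**Proof:** Close $\hat\pi$ into a cycle $\hat F\in\Omega$, and let $\hat G$ be the law of $\hat F$ given the positions and rows. Take $\beta=n^{\alpha+10\delta}$ in case (a) and $\beta=n^\alpha$ in case (b). We first show that

$$E\,\mathrm{KL}(\hat G\|G_0)=o(\gamma n).\tag{14}$$

Given a cover $F$, cut one link from each cycle and concatenate the pieces. This is a crude form of the patching of Karp (1979). The resulting order has length at most $D(F)+mn/L$, and at most $(n+1)^{n/L}$ covers give the same order. Note that

$$\beta mn/L\le Cn^{1-20\delta+c}=o(\gamma n).$$

*Case (b).* Patching gives

$$\sum_{F\in\Omega}e^{-\beta D(F)}\le(n+1)^{n/L}e^{\beta mn/L}\sum_\pi e^{-\beta D(\pi)}.$$

A cycle arises from $2n$ orders, each shorter than it by at most $m$. Hence $\log(\hat G/G_0)\le C\beta mn/L$ everywhere, which proves (14).

*Case (a).* Patching gives $D(\hat F)\le\min_\Omega D+2mn/L$. The entropy $H(G_0)$ is at least $-\log\max_F G_0(F)$. Therefore

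$$\mathrm{KL}(\hat G\|G_0)\le2\beta mn/L+H(G_0).$$

To bound the entropy, fix a clone $v$ and let $X=Y_a+Y_b$, where $a,b$ are its neighbors in a cover drawn from $G_0$. Differentiating in one entry gives

$$\frac{\partial}{\partial Y_{vj}}G_0(X_j)=2\beta\operatorname{Var}_{G_0}(X_j).$$

Since $0\le X_j\le2$, integrating against the density of $Y_{vj}$ yields $E\operatorname{Var}_{G_0}(X_j)\le n^\alpha/\beta$.

By Hoeffding's inequality, with overwhelming probability $|Y_a+Y_b-Y_{a'}-Y_{b'}|^2\ge\kappa m$ for all distinct pairs $\{a,b\}\ne\{a',b'\}$. Indeed, the mean of this quantity given the positions is at least $2\kappa m$. Let $q_v$ be the probability that two independent draws from $G_0$ give $v$ different pairs of neighbors. On this event, $\kappa m\,q_v\le2\sum_j\operatorname{Var}_{G_0}(X_j)$. Thus $Eq_v\le Cn^{-10\delta}$.

Some pair of neighbors has probability at least $1-q_v$. By Fano's inequality, the entropy of the pair is at most $4q_v\log n+1/n$. These $n$ pairs determine the cover, so

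$$EH(G_0)\le Cn^{1-10\delta}\log n=o(\gamma n).$$

This proves (14) in case (a).

*Conclusion.* By the variational inequality, (14) and Theorem 2,

$$\gamma\,EB(\hat F)\le E\,\mathrm{KL}(\hat G\|G_0)+E\log G_0(e^{\gamma B})=o(\gamma n).$$

A partial sum of $f$ along $\hat\pi$ differs by $O(\ell)$ from the corresponding sum of window averages. Hence

$$E\max_k\Big|\sum_{i\le k}f(\hat\pi(i))\Big|\le EB(\hat F)+C\ell=o(n).$$

This is (2) for one value of $y$. A finite grid and monotonicity in $y$ give the supremum.

Finally, $\hat F$ is nearly optimal in case (a). In case (b) it is nearly optimal with overwhelming probability, because orders longer than the minimum by $2n^{1-\alpha}\log n$ have total probability at most $n!\,n^{-2n}$. The statement about links now follows from Lemma 1. ∎

**Corollary (binary scores):** *Consider the Poisson model under Assumption 1, with independent scoring errors at fixed false positive and false negative rates in $(0,1/2)$. Fix $0<\alpha<1$. There is $c>0$ such that, if $m/\log n\to\infty$ and $m\le n^c$, both of the following orders are uninformative:*

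*(a) the minimizer of (1) after each score $Y$ is replaced by $(1-n^{-\alpha})Y+n^{-\alpha}Y'$, where the $Y'$ are independent and uniform on $[0,1]$;*

*(b) a draw from the equilibrium law of simulated annealing on the unperturbed scores at temperature $n^{-\alpha}$.*

*In each order, with probability tending to 1, all but $o(n)$ links join clones that overlap in a fraction $1-o(1)$ of their length.*

**Proof:** Condition on the probe sites and take $K=m$. The perturbed scores have densities at most $n^\alpha$, so Theorem 3 applies in both cases. The statement about overlaps follows from (3). ∎

## DISCUSSION

The consistency theorem of Xiong et al. (1996) lets the probes increase while the library stays fixed. In the Poisson model, Theorem 1 shows that the criterion also tolerates a growing library without errors, and errors in a library of fixed size. Theorem 3 shows what happens when depth and errors are combined. The map keeps its local overlaps and loses all large-scale agreement with the chromosome. A better optimizer cannot help, since case (a) concerns the exact optimum.

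The theorem uses nothing about clones beyond Assumptions 1–3. It applies equally when the rows are randomly placed markers and the columns are backcross progeny with Poisson crossovers, all typed with independent errors. The criterion (1) is then the number of apparent recombinations. It has long been the practice to order a sparse framework first and attach the other markers afterward (see, for example, Agarwala et al. 2000). Theorems 1(b) and 3 give a statistical reason for this practice, in addition to the computational one.

Two limitations remain. The first concerns ties. For unperturbed binary scores the criterion takes integer values, and we have not proved that its exact minimizers are uninformative. The entropy bound in case (a) needs a density, and the comparison in case (b) needs a temperature above $1/n$. We expect the conclusion to hold for a uniformly chosen minimizer.

The second concerns depth. The exponent $c$ produced by the proof is very small, so the theorem makes no numerical prediction for any existing library. In the heuristic example, $n$ steps of size $m^{-1/2}$ travel a distance of about $\sqrt{n/m}$. This suggests that, for a chromosome of fixed length, the large-scale order is lost once $n$ exceeds $m$, up to logarithmic factors. Locating that transition is an open problem.

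## LITERATURE CITED

Agarwala, R., D. L. Applegate, D. Maglott, G. D. Schuler and A. A. Schäffer, 2000 A fast and scalable radiation hybrid map construction and integration strategy. Genome Res. **10:** 350–364.

Alizadeh, F., R. M. Karp, L. A. Newberg and D. K. Weisser, 1995 Physical mapping of chromosomes: a combinatorial problem in molecular biology. Algorithmica **13:** 52–76.

Bagaria, V., J. Ding, D. Tse, Y. Wu and J. Xu, 2020 Hidden Hamiltonian cycle recovery via linear programming. Oper. Res. **68:** 53–70.

Bollobás, B., 1980 A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. Eur. J. Combin. **1:** 311–316.

Boucheron, S., G. Lugosi and P. Massart, 2013 *Concentration Inequalities.* Oxford University Press, Oxford.

Cover, T. M., and J. A. Thomas, 2006 *Elements of Information Theory*, Ed. 2. Wiley, Hoboken, NJ.

Cuticchia, A. J., J. Arnold and W. E. Timberlake, 1992 The use of simulated annealing in chromosome reconstruction experiments based on binary scoring. Genetics **132:** 591–601.

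Dyer, M., A. Frieze and S. Suen, 1995 Ordering clone libraries in computational biology. J. Comput. Biol. **2:** 207–218.

Frieze, A., 2004 On random symmetric travelling salesman problems. Math. Oper. Res. **29:** 878–890.

Giesen, J., 2000 Curve reconstruction, the traveling salesman problem, and Menger's theorem on length. Discrete Comput. Geom. **24:** 577–603.

Jacobsen, J. L., N. Read and H. Saleur, 2004 Traveling salesman problem, conformal invariance, and dense polymers. Phys. Rev. Lett. **93:** 038701.

Karp, R. M., 1979 A patching algorithm for the nonsymmetric traveling-salesman problem. SIAM J. Comput. **8:** 561–573.

Nummelin, E., 1978 A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete **43:** 309–318.

Warren, A., A. Afanassiev, F. Kobayashi, Y.-H. Kim and G. Schiebinger, 2025 Principal curves in metric spaces and the space of probability measures. arXiv:2505.04168.

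Wästlund, J., 2009 Replica symmetry and combinatorial optimization. arXiv:0908.1920.

Wu, Y., P. R. Bhat, T. J. Close and S. Lonardi, 2008 Efficient and accurate construction of genetic linkage maps from the minimum spanning tree of a graph. PLoS Genet. **4:** e1000212.

Xiong, M., H. J. Chen, R. A. Prade, Y. Wang, J. Griffith, W. E. Timberlake and J. Arnold, 1996 On the consistency of a physical mapping method to reconstruct a chromosome in vitro. Genetics **142:** 267–284.
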